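# Risk-Seeking Bayesian Optimization Can Match the Optimal Adaptive Policy at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In risk-seeking Bayesian optimization, a learner makes $T$ queries and keeps only the largest reward. Existing guarantees compare the learner with the best fixed input. The optimal policy is stronger, because it changes its input with the remaining budget and the best reward so far. We show that this policy can be matched within a single run when the mean and the noise scale are unknown functions in reproducing kernel Hilbert spaces. Our algorithm has regret $\tilde{\mathcal O}(\sqrt{\gamma_T/T})$ against the optimal policy that knows both functions, where $\gamma_T$ is the maximum information gain. With Gaussian noise, this rate is optimal up to logarithms for Matérn kernels and for finitely many arms, even against the best fixed input. By contrast, the existing explore-then-commit algorithm can trail the optimal policy by $\Omega(1/\ln T)$. The key step shows that the error of a learned value function costs only its square. Fast estimation alone does not ensure this: we give a problem with three inputs and one unknown shift whose minimax regret is $\Theta(T^{-1/3})$.

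## 1 INTRODUCTION

Bayesian optimization (BO) is a standard way to choose expensive experiments. In many applications the outcomes are random and only the best one is kept, such as the best synthesized sample or the best trained network. Variability is then an asset.

Iwazaki et al. (2024) formulated this task as risk-seeking BO. They proposed kernel explore-then-commit (kernel-ETC), which explores and then repeats one input. They bounded its *extreme regret*, the shortfall of its expected maximum relative to the best fixed input.

An experimenter who knew the reward distributions would, however, generally not repeat one input. After a lucky outcome, only highly variable inputs have a useful chance of improving on it. After a run of poor outcomes with little budget left, safer inputs are better. The best achievable reward is the value of a dynamic program, which Nishihara et al. (2016) call the *optimal oracle*.

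Competing with this oracle is a reinforcement learning problem with a single episode and an irreversible state. The right choice now depends on inputs that will become useful only later, and learning about those inputs now is costly. We ask how much this adds to the regret.

**Our Contributions** In the heteroscedastic model of Iwazaki et al. (2024), it adds at most logarithmic factors to the minimax rates below.

- We propose kernel explore-then-plan (kernel-ETP), which commits to a utility function instead of an input. Its regret against the optimal policy is $\tilde{\mathcal O}(\sqrt{\gamma_T/T})$ (Theorem 2.1). No gap, margin, or dominant-arm assumption is needed. The result covers Gaussian, Gumbel, and logistic noise.
- We prove matching lower bounds for Matérn kernels and finitely many arms (Theorem 2.2). These also settle the minimax rate of the original extreme regret, up to logarithms.
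- We show that kernel-ETC can trail the optimal policy by $\Omega(1/\ln T)$ (Proposition 2.1).
- In the environmental model, we give a one-parameter problem with minimax regret $\Theta(T^{-1/3})$ (Theorem 3.1).

The table omits logarithmic factors. Its first row is Theorem C.1 of Iwazaki et al. (2024) with the best exploration length.

| | Benchmark | Squared exponential (SE) | Matérn-$\nu$ |
|---|---|---|---|
| kernel-ETC | best fixed input | $T^{-1/3}$ | $T^{-\nu/(3\nu+d)}$ |
| kernel-ETP | optimal policy | $T^{-1/2}$ | $T^{-\nu/(2\nu+d)}$ |
| Lower bound | either | $T^{-1/2}$ (two inputs) | $T^{-\nu/(2\nu+d)}$ |

**Related Works** The finite-armed problem is the max $K$-armed, or extreme, bandit (Cicirello and Smith, 2005; Carpentier and Valko, 2014; Achab et al., 2017; Baudry et al., 2022). These works compare with a single arm, typically one whose tail dominates the others. Kikkawa and Ohno (2024) count disagreements with a greedy oracle. Nishihara et al. (2016) define the optimal oracle and show that, for arbitrary distributions, even the single-armed oracle cannot be matched. We know of no earlier polynomial regret rate against the optimal oracle without a dominant arm.

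Several of our tools are borrowed. Repeated queries for estimating the noise scale come from Makarova et al. (2021) and Iwazaki et al. (2024), and maximum-variance exploration was analyzed by Vakili et al. (2021a). Layered elimination is due to Auer (2002) and Valko et al. (2013). Our union bound over sequences of records follows the idea of Blum and Hardt (2015).

Plug-in rules are known to have fast rates under margin assumptions (Audibert and Tsybakov, 2007; Farahmand, 2011). Here we prove the required margin property for every instance, through a quantitative form of single-crossing comparative statics (see Athey, 2002). Our lower bounds use bump functions as in Scarlett et al. (2017) and a costly revealing action as in Cesa-Bianchi et al. (2006).

## 2 HETEROSCEDASTIC MODEL SETTING

**Problem Setup** The budget $T$ is known. At step $t$, the learner chooses $x_t\in\mathcal X$ and observes
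$$y_t=f(x_t)+\rho(x_t)Z_t,$$
where $f$ and $\rho$ are unknown and the $Z_t$ are independent copies of a variable $Z$ with known law. We take $\mathcal X$ to be finite; Corollary 2.1 treats $[0,1]^d$.

**Regularity Assumptions** The kernels $k_f,k_\rho$ are known and at most one on the diagonal. In their reproducing kernel Hilbert spaces (RKHSs), $\|f\|_{\mathcal H(k_f)}\le B$ and $\|\rho\|_{\mathcal H(k_\rho)}\le B$. Also, $0<\underline\rho\le\rho\le\overline\rho$, and these three constants are known. The *arm* $a(x):=(f(x),\rho(x))$ thus lies in
$$\mathcal K:=[-B,B]\times[\underline\rho,\overline\rho].$$

The noise has mean zero, and $\mathbb E e^{c|Z|}<\infty$ for some $c>0$. Its density is $e^{-H}$ with $H\in C^1(\mathbb R)$. For some $\alpha\ge1$, the ratio $H'(z)/z^{\alpha-1}$ stays between two positive constants for all large $z$. The Gaussian noise of Iwazaki et al. (2024) has $\alpha=2$. Centered Gumbel and logistic noise have $\alpha=1$.

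**Learner's Goal and Regret** Let $\mathrm{OPT}_T$ be the supremum of $\mathbb E[\max_{t\le T}y_t]$ over all adaptive policies that know $f$ and $\rho$. We study
$$R(T)=\mathrm{OPT}_T-\mathbb E\Big[\max_{t\le T}y_t\Big].$$
Put $\theta=\mathbb E[\max_{t\le T}Z_t]$ and $g(z)=\max_x\{f(x)+z\rho(x)\}$. The best fixed input has value $g(\theta)$, so the extreme regret is
$$\Delta(T)=g(\theta)-\mathbb E\Big[\max_{t\le T}y_t\Big]\le R(T).$$

**Failures of Existing Methods** The difference between the two benchmarks can decay more slowly than every power of $T$.

**Proposition 2.1.** *Let $Z$ be standard Gaussian, let $x^*$ attain $g(\theta)$, and put*
$$\theta'=\theta+1/\theta,\qquad D_T=g(\theta')-f(x^*)-\theta'\rho(x^*).$$
*For large $T$, $\mathrm{OPT}_T-g(\theta)\ge cD_T$ with an absolute constant $c>0$. If an algorithm repeats one input after a fixed step $\tilde T=\mathcal O(T^\tau)$ with $\tau<1$, then $R(T)\ge cD_T-\mathcal O(T^{-c'})$ for some $c'>0$.*

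The proof is in Appendix B. The two arms $(0,1)$ and $(-1,1+1/\theta)$ give $D_T=\theta^{-2}\ge1/(2\ln T)$.

The effect also occurs for fixed smooth instances. On $[0,1]$, the functions $f(x)=x$ and $\rho(x)=1-x^2/2$ give $D_T=1/(2\theta^4\theta')$, which has order $(\ln T)^{-5/2}$.

**Gaussian Process Modeling** We query inputs in *pairs* of consecutive steps. Two rewards $y,y'$ at $x$ give unbiased estimates $(y+y')/2$ of $f(x)$ and $|y-y'|/\mathbb E|Z_1-Z_2|$ of $\rho(x)$.

For a list $\mathcal D$ of pairs, let $\boldsymbol y_f$ collect the estimates of $f$. Let $\boldsymbol K_f$ and $\boldsymbol k_f(x)$ be the kernel matrix and kernel vector of its inputs. Define
$$\mu_f(x)=\boldsymbol k_f(x)^\top(\boldsymbol K_f+\boldsymbol I)^{-1}\boldsymbol y_f,\qquad \sigma_f^2(x)=k_f(x,x)-\boldsymbol k_f(x)^\top(\boldsymbol K_f+\boldsymbol I)^{-1}\boldsymbol k_f(x),$$
and define $\mu_\rho,\sigma_\rho^2$ likewise. Write $\hat a_{\mathcal D}=(\mu_f,\mu_\rho)$ and $v_{\mathcal D}=\sigma_f^2+\sigma_\rho^2$. With maxima over lists of $T$ inputs, set
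$$\gamma_T=1+\tfrac12\max\ln\det(\boldsymbol I+\boldsymbol K_f)+\tfrac12\max\ln\det(\boldsymbol I+\boldsymbol K_\rho).$$

**Lemma 2.1** (Srinivas et al., 2010, Lemmas 5.3–5.4; Vakili et al., 2021a, Proposition 1)**.**

1. *If at most $T$ pairs are added to $\mathcal D$ in turn, the values of $v_{\mathcal D}$ at their inputs, taken just before each addition, sum to at most $3\gamma_T$.*
2. *The weights $(\boldsymbol K_f+\boldsymbol I)^{-1}\boldsymbol k_f(x)$ have Euclidean norm at most $\sigma_f(x)$. Applied to noiseless values of $f$, they give $f(x)$ up to an error $B\sigma_f(x)$. The same holds for $\rho$.*

**Proposed Algorithm** Let $M_t=\max\{0,y_1,\dots,y_t\}$ be the *record*. A *state* $s=(n,m)$ consists of the number $n$ of steps after the current one and the current record $m$. The state at step $t$ is $s_t=(T-t,M_{t-1})$.

Let $A=\{a(x):x\in\mathcal X\}$. Starting from $V_0(m)=m$, define, for every $a=(a_1,a_2)\in\mathcal K$,
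$$G_{n,m}(a)=\mathbb E\big[V_n(\max\{m,a_1+a_2Z\})\big]-V_n(m),\qquad V_{n+1}(m)=V_n(m)+\max_{a\in A}G_{n,m}(a).\tag{1}$$
Thus $V_n(m)$ is the optimal expected final record with $n$ steps left, and $G_s$ is expected improvement measured in the utility $V_n$. By induction, $V_n$ is convex, nondecreasing, and 1-Lipschitz. Since $\mathbb EZ=0$, the function $G_s$ is nondecreasing in both coordinates.

Algorithm 1 estimates these utilities once. It then treats them as known and keeps learning $f$ and $\rho$. Below, $\Pi$ denotes coordinatewise clipping to $\mathcal K$, and all ties are broken by a fixed order.

**Algorithm 1** The kernel-ETP algorithm.

Set $\beta=(\ln T)^2\ln(T|\mathcal X|)$ and $I=\lceil\log_2T\rceil$. Start with empty lists $\mathcal D_0,\dots,\mathcal D_I$, and stop when the budget is spent.

1. **Explore.** While $|\mathcal D_0|<\sqrt T$ or $\max_xv_{\mathcal D_0}(x)>|\mathcal D_0|/T$, query a pair at a maximizer of $v_{\mathcal D_0}$ and add it to $\mathcal D_0$.
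2. **Plan.** Compute $\hat V_n$ and $\hat G_s$ from (1), with $A$ replaced by $\hat A=\{\Pi\hat a_{\mathcal D_0}(x):x\in\mathcal X\}$.
3. **Follow the plan.** At the first step $t$ of each remaining pair, set $s=(T-t,\lfloor TM_{t-1}\rfloor/T)$ and $\mathcal C=\mathcal X$. For levels $i=1,\dots,I$:
   - If some $x\in\mathcal C$ has $\beta\sqrt{v_{\mathcal D_i}(x)}>2^{-i}$, query the pair at $x$, add it to $\mathcal D_i$, and leave the loop.
   - Otherwise, let $\mathrm{ucb}(x)$ and $\mathrm{lcb}(x)$ be $\hat G_s\big(\Pi(\hat a_{\mathcal D_i}(x)\pm2^{-i}(1,1))\big)$. Remove from $\mathcal C$ every $x$ with $\mathrm{ucb}(x)<\max_{\mathcal C}\mathrm{lcb}$.

   If the loop makes no query, query the pair at a point of $\mathcal C$.

**Theoretical Analysis** Our main result is proved in Appendix A.

**Theorem 2.1.** *There is a constant $C$, depending only on $B,\underline\rho,\overline\rho$ and the law of $Z$, such that for all $T\ge3$, Algorithm 1 satisfies*
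$$\Delta(T)\le R(T)\le C(\ln T)^C\,\ln^2(T|\mathcal X|)\sqrt{\frac{\gamma_T}{T}}.$$

We say that there are *$N$ unrelated arms* if $|\mathcal X|=N$ and the RKHS assumption is replaced by $A\subset\mathcal K$.

**Corollary 2.1.** *On $\mathcal X=[0,1]^d$, Algorithm 1 run on a suitable grid has $R(T)=\tilde{\mathcal O}(T^{-1/2})$ for SE kernels. For Matérn kernels whose smaller smoothness is $\nu>1/2$, it has $R(T)=\tilde{\mathcal O}(T^{-\nu/(2\nu+d)})$. For $N$ unrelated arms, identity kernels give $R(T)=\tilde{\mathcal O}(\sqrt{N/T})$.*

The next theorem, proved in Appendix B, applies already to the weaker benchmark.

**Theorem 2.2.** *Let $Z$ be standard Gaussian and $\underline\rho\le1<\overline\rho$. The following hold for every algorithm and all large $T$, with $c>0$ independent of $T$ and $N$.*

1. *In the Matérn case of Corollary 2.1, if $B>\|1\|_{\mathcal H(k_\rho)}$, some instance has $\Delta(T)\ge cT^{-\nu/(2\nu+d)}$.*
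2. *For $N$ unrelated arms with $2\le N\le T/\ln^2T$, some instance has $\Delta(T)\ge c\sqrt{N/T}$.*

**Proof Sketch** Put $G_t^*=\max_AG_{s_t}$ and $d_t=G_t^*-G_{s_t}(a(x_t))\ge0$. Telescoping $V_{T-t}(M_t)$ gives
$$V_T(0)-\mathbb E[M_T]=\mathbb E\sum_{t=1}^Td_t.\tag{2}$$
We show that $G_t^*=\tilde{\mathcal O}(1/T)$ throughout the run. Exploring for $N_0$ pairs therefore costs about $N_0/T$, and gives a model error $\epsilon\approx\sqrt{\gamma_T/N_0}$. Charging $\epsilon$ for the inaccurate plan would give only a cube-root rate.

The plan in fact costs $\tilde{\mathcal O}(\epsilon^2)$. Its error can reverse the ranking of two arms only if their relative gap is about $\epsilon$ times the difference of their scales, or less. Increasing both $n$ and $m$ strictly favors the larger scale, so a shift of about $\epsilon$ in $(\ln n,m)$ resolves such a near-tie. The loss is then at most about $\epsilon$ times the change in the optimal scale under this shift. These changes telescope over states and average to $\tilde{\mathcal O}(\epsilon)$.

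Choosing $N_0\approx\sqrt{\gamma_TT}$ balances $N_0/T$ and $\epsilon^2$. The bandit problem in Step 3 contributes a term of the same order.

**Discussions** Proposition 2.1 and Corollary 2.1 show that, on the smooth example above, kernel-ETP with Matérn kernels eventually has *negative* extreme regret: it beats every fixed input.

The guarantees are statistical, and we assume that the one-dimensional recursion (1) is evaluated exactly. We have not optimized the logarithmic factors, and we make no claim about small budgets. We also do not prove a lower bound for SE kernels on a continuous domain.

## 3 ENVIRONMENTAL MODEL SETTING

**Problem Setup** In the other model of Iwazaki et al. (2024), the learner chooses $x_t$ and then observes an independent draw $w_t$ from a known law $p$. It also observes $f(x_t,w_t)$ with independent standard Gaussian noise. The payoff is $\max_tf(x_t,w_t)$, and we define $R(T)$ and $\Delta(T)$ with this payoff.

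Let $\kappa=1/(100T)$ and $\varepsilon=T^{-1/3}$. Consider the following problem, whose only unknown is $\vartheta\in[0,1/10]$.

| $w$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $p(w)$ | $1-5\kappa$ | $2\kappa$ | $2\kappa$ | $\kappa$ |
| $f(1,w)$ | $0$ | $4$ | $6$ | $0$ |
| $f(2,w)$ | $0$ | $5+\varepsilon/200$ | $5+\varepsilon/200$ | $0$ |
| $f(3,w)$ | $-\vartheta$ | $-\vartheta$ | $6-\vartheta$ | $6-\vartheta$ |

**Theoretical Analysis** Every query at input 3 measures $\vartheta$ with unit variance, so the whole model can be estimated at the parametric rate. Nevertheless, the rate of Theorem 2.1 is unattainable.

**Theorem 3.1.** *For large $T$, one fixed input has $\Delta(T)=0$ for all $\vartheta$, whereas*
$$\inf_{\text{algorithms}}\ \sup_\vartheta R(T)=\Theta(T^{-1/3}).$$

The proof is in Appendix C.

**Discussions** Here inputs 1 and 2 stay nearly tied for half of the run, and only the costly input 3 reveals which is better. Lemma A.4 excludes such persistent ties between arms of different scales in the heteroscedastic model.

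## 4 CONCLUSIONS

In heteroscedastic risk-seeking BO, a learner can match the optimal adaptive policy up to $\tilde{\mathcal O}(\sqrt{\gamma_T/T})$ in a single run. With Gaussian noise, for Matérn kernels and finitely many arms, this is also the minimax rate for matching the best fixed input. The environmental example shows that the two goals can have very different costs in other models.

# Supplementary Material

## A PROOFS OF THE UPPER BOUNDS IN SECTION 2

Put $L=\ln T$ and $\lambda=L^{1-1/\alpha}$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on the parameters listed in Theorem 2.1. The symbol $\Lambda$ denotes a quantity of the form $CL^C$. All of these may change between occurrences.

Since $\mathbb E\max_{t\le T}|Z_t|\le CL$, every algorithm has $R(T)\le CL$. We may therefore assume that $T$ is large.

Let $S_a$, $\varphi_a$, and $h_a=\varphi_a/S_a$ be the survival function, density, and hazard rate of $a_1+a_2Z$. For large $z$, the reciprocal hazard rate of $Z$ is $\int_0^\infty e^{H(z)-H(z+v)}dv\asymp z^{1-\alpha}$. Continuity on compact sets and direct differentiation then give, uniformly in $a\in\mathcal K$ and $u\ge-1$,
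$$
\begin{gathered}
h_a(u)\asymp(2+u)^{\alpha-1},\qquad-\ln S_a(u)\asymp(2+u)^\alpha,\\
\|\nabla_a\ln S_a(u)\|+\|\nabla_a\ln\varphi_a(u)\|\le C(2+u)^\alpha.
\end{gathered}\tag{A.1}
$$
In particular, $h_a\le C\lambda$ between $-1$ and any level of order $L^{1/\alpha}$, and $h_a\ge c\lambda$ above any such level. Fix $U\asymp L^{1/\alpha}$ with $S_a(U)\le T^{-3}$ on $\mathcal K$.

### A.1 Structure of the Optimal Policy

The results of this subsection hold for every nonempty finite $A\subset\mathcal K$, and so also for $\hat A$. Let $q_n$ be the right derivative of $V_n$. For $s=(n,m)$, put $w_s(u)=q_n(u)\mathbb 1\{u>m\}$. Then
$$G_s(a)=\int w_s(u)S_a(u)\,du.\tag{A.2}$$
Write $\ell_s=\ln G_s$. An arm is *optimal at $s$* if it maximizes $G_s$ over $A$. Let $p_n(u)$ be the smallest value of $S_a(u)$ among arms optimal at $(n,u)$.

**Lemma A.1.** *We have $q_n=\prod_{k<n}(1-p_k)>0$. For $u<u'$,*
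$$p_n(u)\ge p_n(u')\exp\Big(\int_u^{u'}\min_{a\in A}h_a(v)\,dv\Big).$$

*Proof.* The right derivative of $G_{n,m}(a)$ in $m$ is $-q_n(m)S_a(m)$. The right derivative of a finite maximum is the largest right derivative among the maximizers. Hence (1) gives $q_{n+1}=q_n(1-p_n)$, with $q_0=1$.

Let $a$ and $b$ attain $p_n(u)$ and $p_n(u')$. By optimality,
$$\int_u^\infty q_n(S_a-S_b)\ge0\ge\int_{u'}^\infty q_n(S_a-S_b).$$
So $S_a(v)\ge S_b(v)$ for some $v\in[u,u']$. It follows that $S_a(u)\ge S_b(u')\exp(\int_u^vh_a+\int_v^{u'}h_b)$. □

Call $s=(n,m)$ *regular* if $\sqrt T\le n\le T$ and $-1\le m\le U$. Define $u_n$ by $\max_AS_a(u_n)=1/(4n)$, and put $\bar u_s=\max\{m,u_n\}$. For regular $s$, both $u_n$ and $\bar u_s$ have order $L^{1/\alpha}$.

**Lemma A.2.** *Let $s=(n,m)$ be regular, $a\in\mathcal K$, and $k\le2n$.*

1. *$q_k(u)\ge1/2$ for $u\ge u_n$, and $p_k(u)\ge c/n$ for $u\le u_n+5/\lambda$.*
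2. *$w_s(u)\le\exp(-ce^{c\lambda(\bar u_s-u)})$ for $u\le\bar u_s$.*
3. *$w_s(u)S_a(u)\le CS_a(\bar u_s)e^{-c\lambda|u-\bar u_s|}$ for all $u$.*
4. *$G_s(a)\asymp S_a(\bar u_s)/\lambda$, $\ \partial\ell_s/\partial a_1\ge c$, and $\|\nabla\ell_s\|\le CL$.*

*Proof.* (1) For $u\ge u_n$, Lemma A.1 gives $q_k(u)\ge1-k/(4n)\ge1/2$. At $u=u_n+5/\lambda$, we therefore have $G_{k,u}(a)\asymp\int_u^\infty S_a\asymp S_a(u)/\lambda$. Every arm optimal at $(k,u)$ thus satisfies $S_a(u)\ge c\max_{b\in A}S_b(u)\ge c/n$. Monotonicity of $p_k$ covers smaller $u$.

(2) The weight vanishes unless $-1\le m<u\le u_n=\bar u_s$. In that case, put $u'=u_n-(u_n-u)/3\ge u_n/2$. By Lemma A.1 and part 1, $p_k(u')\ge(c/n)e^{c\lambda(u_n-u')}$. Now use $q_n(u)\le q_n(u')\le\exp(-\sum_{k<n}p_k(u'))$.

(3) Above $\bar u_s$, use $w_s\le1$ and $h_a\ge c\lambda$. On $[-1,\bar u_s]$, combine part 2 with $S_a(u)\le S_a(\bar u_s)e^{C\lambda(\bar u_s-u)}$.

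(4) The upper bound on $G_s$ follows from part 3. The lower bound follows from $w_s\ge1/2$ above $\bar u_s$. For the same reason, $\partial G_s/\partial a_1=\int w_s\varphi_a\ge S_a(\bar u_s)/2\ge cG_s(a)$. Finally, (A.1) and part 3 give
$$\|\nabla G_s\|\le C\int(2+u)^\alpha w_sS_a\le CL\,S_a(\bar u_s)/\lambda.\qquad□$$

### A.2 The Cost of an Inaccurate Plan

Call $\hat A=\{\hat a(x):x\in\mathcal X\}\subset\mathcal K$ *$\epsilon$-accurate* if $\|\hat a(x)-a(x)\|_\infty\le\epsilon$ for all $x$. Hats mark quantities computed from $\hat A$. Throughout this subsection, $T^{-1/2}\le\epsilon\le L^{-C_0}$ for a sufficiently large constant $C_0$.

**Lemma A.3.** *If $\hat A$ is $\epsilon$-accurate and $s$ is regular, then $\|\nabla(\hat\ell_s-\ell_s)\|\le\Lambda\epsilon$ on $\mathcal K$.*

*Proof.* A policy that knows the model can be written as a map from past noises to inputs. Running the same map in both models changes reward $t$ by at most $\epsilon(1+|Z_t|)$. Hence
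$$\|\hat V_n-V_n\|_\infty\le CL\epsilon.\tag{A.3}$$
Also, $u_n=\max_A(a_1+a_2z_n)$, where $\mathbb P(Z>z_n)=1/(4n)$. So $|\hat u_n-u_n|\le CL\epsilon\le1/\lambda$.

For $u\ge m$, put $\psi(u)=\int_m^u(\hat w_s-w_s)$. Then $|\psi|\le CL\epsilon$ by (A.3), and $\hat G_s(a)-G_s(a)=\int_m^\infty\psi\varphi_a$. By (A.1),
$$|\hat G_s-G_s|+\|\nabla(\hat G_s-G_s)\|\le C\int_m^\infty|\psi(u)|(2+u)^\alpha\varphi_a(u)\,du.\tag{A.4}$$

Split the integral at $u_-=\bar u_s-C_1(\ln L)/\lambda$. For large $C_1$, Lemma A.2(2) gives $w_s,\hat w_s\le e^{-L^2}$ below $u_-$. That part contributes at most $\Lambda e^{-L^2}\le\epsilon G_s(a)$, because $G_s(a)\ge e^{-CL}$. The rest contributes at most $\Lambda\epsilon S_a(u_-)$, and the hazard bound gives $S_a(u_-)\le\Lambda S_a(\bar u_s)\le\Lambda G_s(a)$.

Thus (A.4) is at most $\Lambda\epsilon G_s(a)\le G_s(a)/2$. The claim follows from Lemma A.2(4) and
$$\nabla(\hat\ell_s-\ell_s)=\frac{\nabla(\hat G_s-G_s)-(\hat G_s-G_s)\nabla\ell_s}{\hat G_s}.\qquad□$$

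The next lemma shows that a shift of the state resolves every near-tie in favor of the larger scale.

**Lemma A.4.** *There is $c_1\in(0,1/6]$ with the following property. Let $s=(n,m)$ be regular, $0<\zeta\le c_1$, and $s'=(n+j,m+\zeta/\lambda)$ for an integer $j\in[\zeta n,n]$. If $a,b\in\mathcal K$ and $\delta:=b_2-a_2>0$, then*
$$\ell_s(b)-\ell_s(a)\ge-c_1\zeta\delta\quad\Longrightarrow\quad\ell_{s'}(b)-\ell_{s'}(a)>c_1\zeta\delta.$$

*Proof.* Put $\xi=S_b-S_a$ and $\bar G=\max\{G_s(a),G_s(b)\}$. There is a point $u^\circ$ such that
$$\frac{u-a_1}{a_2}-\frac{u-b_1}{b_2}=\frac{\delta(u-u^\circ)}{a_2b_2}.$$
Hence $\xi(u)$ has the sign of $u-u^\circ$.

For $u\in[\bar u_s,\bar u_s+5/\lambda]$, both fractions on the left have order $L^{1/\alpha}$, so the hazard rate of $Z$ between them has order $\lambda$. On this interval, $\max\{S_a,S_b\}\asymp\lambda\bar G$, and therefore
$$|\xi(u)|\asymp\lambda\bar G\min\{1,\delta\lambda|u-u^\circ|\}.\tag{A.5}$$

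By Lemma A.1, $w_{s'}=Qw_s$, where
$$Q(u)=\mathbb 1\{u>m+\zeta/\lambda\}\prod_{k=n}^{n+j-1}(1-p_k(u))$$
is nondecreasing with values in $[0,1]$. Write
$$\int w_{s'}\xi=Q(u^\circ)\int w_s\xi+J,\qquad J:=\int w_s\,(Q-Q(u^\circ))\,\xi.$$
The integrand of $J$ is nonnegative. By hypothesis, the first term is at least $-c_1\zeta\delta\bar G$. We claim that, for a constant $c_2>0$ independent of $c_1$,
$$\int w_{s'}\xi\ge(c_2-c_1)\zeta\delta\bar G.\tag{A.6}$$

*Case 1: $m\le u_n$.* On $[u_n+1/\lambda,u_n+5/\lambda]$, both $w_s$ and $Q$ are at least $1/2$. For $u<u'$ in this interval, Lemmas A.1 and A.2(1) give
$$Q(u')-Q(u)\ge Q(u)\sum_{k=n}^{n+j-1}\big(p_k(u)-p_k(u')\big)\ge c\zeta\lambda(u'-u).$$
Take the last quarter of the interval if $u^\circ$ lies below its midpoint, and the first quarter otherwise. On that quarter, $|u-u^\circ|\ge1/\lambda$ and $|Q(u)-Q(u^\circ)|\ge c\zeta$. By (A.5), $J\ge c\zeta\delta\bar G$.

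*Case 2: $m>u_n$ and $u^\circ\le m+c_3/\lambda$*, where $c_3\le1$ is a constant. By (A.5), the interval $[m+2/\lambda,m+3/\lambda]$ contributes at least $c\delta\bar G$ to $\int w_{s'}\xi$. The negative part of this integral is at most $Cc_3^2\delta\bar G$. Fix $c_3$ small enough that (A.6) follows.

*Case 3: $m>u_n$ and $u^\circ>m+c_3/\lambda$.* Take $c_1\le c_3/2$. Then $Q(u^\circ)\ge1/2$. On $(m,m+\zeta/\lambda)$, we have $Q=0$, $w_s\ge1/2$, and $|u-u^\circ|\ge c_3/(2\lambda)$. Again $J\ge c\zeta\delta\bar G$.

This proves (A.6). Since $G_{s'}(a)\le\bar G$, taking $c_1\le c_2/2$ gives $G_{s'}(b)/G_{s'}(a)\ge1+c_2\zeta\delta/2$. As $\zeta\delta\le\overline\rho$, the conclusion holds for small enough $c_1$. □

**Lemma A.5.** *On the states with $4\sqrt T\le n\le T$ and $0\le m\le U$, there is a function $\omega\ge0$, not depending on $\hat A$, such that*
$$\sum_n\int_0^U\omega(n,m)\,dm\le\Lambda\epsilon T$$
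*and, for every $\epsilon$-accurate $\hat A$ and every $b\in A$,*
$$\max_A\ell_s-\ell_s(b)\le4\Big(\max_A\hat\ell_s-\hat\ell_s(b)\Big)+\Lambda\epsilon\,\omega(s).$$

*Proof.* Let $\varrho(s)$ be the largest scale of an arm optimal at $s$, and let $a^*$ be such an arm. Put
$$\Gamma=\ell_s(a^*)-\ell_s(b),\qquad r=\max_A\hat\ell_s-\hat\ell_s(b),\qquad\delta_0=|a_2^*-b_2|.$$
Comparing both arms with $(b_1,a_2^*)$ and using Lemma A.2(4) gives $|a_1^*-b_1|\le C(\Gamma+L\delta_0)$. Lemma A.3 then gives
$$\Gamma\le r+\eta(\Gamma+\delta_0)\tag{A.7}$$
for a deterministic $\eta=\Lambda\epsilon\ge\epsilon$. Set $\zeta=8\eta/c_1$. For large $C_0$, we have $\zeta\le c_1$ and $\eta\le1/2$.

*Definition of $\omega$.* Let $N$ be the power of two with $N\le n<2N$. Put $j=\lceil2\zeta N\rceil$, so that $j\le3\zeta N\le N/2$. Define
$$s^\pm=(n\pm j,\ m\pm\zeta/\lambda),\qquad\omega(s)=\varrho(s^+)-\varrho(s^-).$$
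Lemma A.4 applies to both $(s^-,s)$ and $(s,s^+)$. An arm optimal at the first state of either pair therefore beats every arm of smaller scale at the second. Hence $\varrho(s^-)\le\varrho(s)\le\varrho(s^+)$.

*Pointwise bound.* Suppose that $\Gamma>4r$. Then (A.7) gives
$$0<\Gamma\le4\eta\delta_0=c_1\zeta\delta_0/2.$$

- Suppose $b_2>a_2^*$. Every $a\in A$ with $a_2\le a_2^*+\delta_0/2$ satisfies $\ell_s(b)-\ell_s(a)\ge-\Gamma\ge-c_1\zeta(b_2-a_2)$. By Lemma A.4, it is not optimal at $s^+$. Thus $\varrho(s^+)>\varrho(s)+\delta_0/2$.
- Suppose $b_2<a_2^*$. If an arm $a$ with $a_2\ge a_2^*-\delta_0/2$ were optimal at $s^-$, Lemma A.4 would give $\ell_s(a)>\ell_s(b)+c_1\zeta\delta_0/2\ge\ell_s(a^*)$, which is impossible. Thus $\varrho(s^-)<\varrho(s)-\delta_0/2$.

In both cases $\delta_0\le2\omega(s)$, so $\Gamma\le8\eta\,\omega(s)$.

*Integral bound.* The states with a given $N$ form a rectangle, which we equip with counting measure times Lebesgue measure. The integral of $\omega$ over it is the difference of the integrals of $\varrho$ over two translates. Their overlap cancels, leaving at most $\overline\rho\,(2jU+2N\zeta/\lambda)\le\Lambda\epsilon N$. Summing over powers of two $N\le T$ completes the proof. □

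### A.3 Records and Confidence Bounds

**Lemma A.6.** *Under any policy, the law of each $M_t$ has density at most $C\lambda$ on $(0,U]$. With probability at least $1-3T^{-2}$, we have $M_T\le U$, $M_t>0$ for all $t\ge\sqrt T$, and the record increases at most $CL$ times.*

*Proof.* For a Borel set $E\subset(0,U]$,
$$\mathbb P(M_t\in E)\le\sum_{i\le t}\mathbb E\int_E\mathbb 1\{M_{i-1}<u\}\varphi_{a(x_i)}(u)\,du\le C\lambda\int_E\sum_{i\le t}\mathbb P(M_{i-1}<u<y_i)\,du.$$
The events in the last sum are disjoint, which proves the density bound.

Next, $\mathbb P(M_T>U)\le T^{-2}$ and $\mathbb P(M_t=0)\le e^{-ct}$. Given the past and that a record $m\le U$ is broken, the increase exceeds $1/\lambda$ with probability $S_a(m+1/\lambda)/S_a(m)\ge c$. At most $\lambda U\le CL$ such large increases fit below $U$. By comparison with a binomial variable, for large $C'$, the probability of more than $C'L$ increases together with $M_T\le U$ is at most $T^{-2}$. □

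Let $N_0$ be the number of pairs in Step 1. It is deterministic, because posterior variances do not depend on rewards. After $i$ pairs, $\max_xv_{\mathcal D_0}(x)\le3\gamma_T/i$, by Lemma 2.1 and monotonicity of the variances.

We may assume that $\beta^2\sqrt{\gamma_T/T}\le L^{-C}$ for any fixed large $C$, since otherwise Theorem 2.1 follows from $R(T)\le CL$. Then
$$\sqrt T\le N_0\le2\sqrt{\gamma_TT}\le T/8,$$
and $\epsilon:=\beta\sqrt{N_0/T}$ lies in the range required in Section A.2.

Let $\mathcal T$ be the set of first steps $t$ of pairs in Step 3 with $T-t\ge4\sqrt T$. For $t\in\mathcal T$, put
$$r_t=\max_A\hat\ell_{s_t}-\hat\ell_{s_t}(a(x_t)).$$

**Lemma A.7.** *With probability at least $1-4T^{-2}$, the event of Lemma A.6 holds, $\hat A$ is $\epsilon$-accurate, and*
$$\sum_{t\in\mathcal T}r_t\le\Lambda\beta\sqrt{\gamma_TT}.$$

*Proof.* *Confidence bounds.* Generate independent copies $Z_{i,t}$ of $Z$ for $0\le i\le I+1$ and $t\le T$. A query at step $t$ made at level $i$ uses $Z_{i,t}$. Step 1 counts as level $0$, and a pair that passes all levels counts as level $I+1$. The level is chosen before the reward is seen, so this construction has the correct law.

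Fix a deterministic sequence $\boldsymbol m$. Consider the auxiliary run, on the same array, that uses $\boldsymbol m$ in place of the rounded records. In this run, the times and inputs of $\mathcal D_i$ are functions of rows $0,\dots,i-1$. Indeed, by induction on $i$, these rows determine which pairs reach level $i$ and their candidate sets. The decision to query at level $i$ additionally uses only the earlier inputs of $\mathcal D_i$.

Conditionally on these rows, the errors of the observations in $\mathcal D_i$ are therefore independent across pairs, centered, and uniformly sub-exponential. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2), for $z\ge1$, a weighted sum of such errors exceeds $Cz$ times the Euclidean norm of the weights in absolute value with probability at most $2e^{-z}$. Lemma 2.1 thus gives, for a fixed time, level, and input,
$$\|\hat a_{\mathcal D_i}(x)-a(x)\|_\infty\le(B+Cz)\sqrt{v_{\mathcal D_i}(x)}\tag{A.8}$$
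with probability at least $1-4e^{-z}$.

There are at most $e^{C'L^2}$ sequences $\boldsymbol m$ with values in $T^{-1}\mathbb Z\cap[0,U]$ and at most $CL$ changes. Take a union bound over these sequences and all times, levels, and inputs, with $z=C''(L^2+\ln|\mathcal X|)$. With probability at least $1-T^{-2}$, (A.8) then holds everywhere, and $B+Cz\le\beta$ for large $T$.

On the event of Lemma A.6, the actual run equals one of these auxiliary runs. In particular, the stopping rule of Step 1 makes $\hat A$ $\epsilon$-accurate.

*Regret.* Fix $t\in\mathcal T$, and let $s$ be its rounded state. Whenever level $i$ performs elimination, every candidate is estimated within $2^{-i}$. Since $\hat G_s$ is coordinatewise nondecreasing, a maximizer of $\hat G_s(a(x))$ survives. Since $\hat\ell_s$ is $CL$-Lipschitz, every survivor is within $CL2^{-i}$ of $\max_A\hat\ell_s$.

By Lemma A.2(3)–(4), rounding the record changes $\hat\ell$ by at most $C\lambda/T$. Hence a pair queried at level $i\le I+1$ has $r_t\le CL2^{-i}+C\lambda/T$. For $i=1$, this uses only that $\mathcal K$ is bounded.

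For $1\le i\le I$, Lemma 2.1 gives $|\mathcal D_i|4^{-i}\le3\beta^2\gamma_T$. So $|\mathcal D_i|2^{-i}\le\beta\sqrt{3\gamma_TT}$. Summing over levels, and using $2^{-I}\le1/T$ for the last one, proves the claim. □

**Lemma A.8.** *With probability at least $1-5T^{-2}$, the event of Lemma A.7 holds and $\max_{t\le T}G_t^*\le\Lambda/T$.*

*Proof.* Work on the event of Lemma A.7, and put $t_0=\lfloor3T/4\rfloor$. For $t\le t_0$, Lemma A.2(4) gives $G_t^*\le C/T$.

For later steps, put $u_\star=u_T-C_2(\ln L)/\lambda$. If $M_{t_0}>u_\star$, then for every $t>t_0$,
$$G_t^*\le\max_A\int_{u_\star}^\infty S_a\le\Lambda\max_AS_a(u_T)\le\Lambda/T.$$

Suppose instead that $M_{t_0}\le u_\star$. By our assumption on $\gamma_T$, $\sum_{\mathcal T}r_t\le T/16$. So at least $T/8$ steps $t\in\mathcal T$ have $t\le t_0$ and $r_t\le1$. At each of them, Lemma A.3 gives $\ell_{s_t}(a(x_t))\ge\max_A\ell_{s_t}-2$.

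Since $T-t\ge T/4$, we also have $u_T-C/\lambda\le\bar u_{s_t}\le u_T$. Lemma A.2(4) yields $S_{a(x_t)}(\bar u_{s_t})\ge c/T$. For large $C_2$, the hazard bound then gives $S_{a(x_t)}(u_\star)\ge L^2/T$. Hence $\sum_{t\le t_0}S_{a(x_t)}(u_\star)\ge L^2/8$.

The process
$$\mathbb 1\{M_t\le u_\star\}\exp\Big(\sum_{i\le t}S_{a(x_i)}(u_\star)\Big)$$
is a supermartingale that starts at one. By Markov's inequality, this second case has probability at most $e^{-L^2/8}\le T^{-2}$. □

### A.4 Proof of Theorem 2.1

We have $\mathrm{OPT}_T\le V_T(0)$ and
$$\mathbb E\big[M_T-\max_ty_t\big]\le\mathbb E\big[|y_1|\mathbb 1\{y_2,\dots,y_T<0\}\big]\le Ce^{-cT}.$$
It therefore suffices to bound (2). Always $d_t\le G_t^*\le C$, so the complement of the event in Lemma A.8 contributes at most $C/T$. On that event, we split the steps into three groups.

*First steps of pairs.* For $t\in\mathcal T$, the inequality $1-e^{-z}\le z$ and Lemma A.5 give
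$$d_t\le G_t^*\Big(\max_A\ell_{s_t}-\ell_{s_t}(a(x_t))\Big)\le\frac\Lambda T\big(r_t+\epsilon\,\omega(s_t)\big).$$
The function $\omega$ is deterministic and nonnegative. Lemmas A.5 and A.6 imply
$$\mathbb E\sum_{t\in\mathcal T}\omega(s_t)\mathbb 1\{0<M_{t-1}\le U\}\le C\lambda\sum_n\int_0^U\omega(n,m)\,dm\le\Lambda\epsilon T.$$
By Lemma A.7, these steps contribute at most $\Lambda(\beta\sqrt{\gamma_T/T}+\epsilon^2)$ in expectation.

*Second steps of pairs.* If the record does not change at step $t$, then $G_{s_{t+1}}\ge G_{s_t}$, because $q_{n-1}\ge q_n$. For such $t\in\mathcal T$,
$$d_{t+1}\le d_t+G_{t+1}^*-G_t^*.$$
The sequence $G_t^*$ lies in $[0,\Lambda/T]$ and decreases at most $CL$ times. Its positive increments thus sum to at most $\Lambda/T$. The at most $CL$ steps that follow a new record also contribute at most $\Lambda/T$. So the second steps cost at most $\Lambda/T$ more than the first steps.

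*Remaining steps.* There are at most $2N_0+4\sqrt T+1$ of them, and they contribute at most $\Lambda N_0/T$.

Altogether,
$$R(T)\le\Lambda\Big(\beta\sqrt{\gamma_T/T}+\epsilon^2+N_0/T\Big)\le\Lambda\beta^2\sqrt{\gamma_T/T}.\qquad□$$

### A.5 Proof of Corollary 2.1

Balls in the SE and Matérn RKHSs are uniformly Hölder continuous. A grid of $T^{\mathcal O(1)}$ points therefore approximates every arm within $1/T$. By the coupling used for (A.3), restricting to this grid lowers $\mathrm{OPT}_T$ by $\mathcal O(L/T)$.

Now apply Theorem 2.1. For SE kernels, $\gamma_T=\mathcal O(L^{d+1})$ (Srinivas et al., 2010). For Matérn kernels, $\gamma_T=\tilde{\mathcal O}(T^{d/(2\nu+d)})$ (Vakili et al., 2021b; Iwazaki, 2025).

For unrelated arms, $\gamma_T\le1+N\ln(1+T)$. Given $A\subset\mathcal K$, the RKHS norms enter the proof only through the bias bound in Lemma 2.1. After $n$ pairs at $x$, each posterior variance is $1/(n+1)$ and each bias is at most $\max\{B,\overline\rho\}/(n+1)$. So the bias bound holds with a constant independent of $N$. □

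## B PROOFS OF THE LOWER BOUNDS IN SECTION 2

Let $S$ be the standard Gaussian survival function. Recall that $\theta\le\sqrt{2L}$ and $\theta/\sqrt{2L}\to1$.

### B.1 Proof of Proposition 2.1

The variable $S(\max_tZ_t)$ is the minimum of $T$ independent uniform variables. Since $\ln S$ is concave, Jensen's inequality gives $\ln S(\theta)\ge-\sum_{i\le T}1/i$. Hence $S(\theta)\ge1/(eT)$. The Gaussian hazard rate is $\mathcal O(\theta)$ on $[\theta,\theta']$, so $S(\theta')\ge c/T$.

Let $x'$ attain $g(\theta')$. Comparing the two optimality conditions shows that $\rho(x')\ge\rho(x^*)$. Consider the policy that queries $x^*$ until some $Z_t$ exceeds $\theta'$, and queries $x'$ afterwards.

Let $t^*$ maximize $Z_t$. If $t^*$ comes after the switch, then $Z_{t^*}>\theta'$, and
$$y_{t^*}\ge f(x^*)+\rho(x^*)Z_{t^*}+D_T.$$
Otherwise, $y_{t^*}=f(x^*)+\rho(x^*)Z_{t^*}$. By symmetry, the first case has probability at least $\frac12\mathbb P(\mathrm{Bin}(T,S(\theta'))\ge2)\ge c$. This proves $\mathrm{OPT}_T\ge g(\theta)+cD_T$.

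Now suppose that an algorithm commits to $\hat x$ after step $\tilde T$. Always $y_t\le g(\theta)+\rho(x_t)(Z_t-\theta)$. Hence $\max_ty_t\le g(\theta)+\max\{\xi_0,\xi_1\}$, where
$$\xi_0=\max_{t\le\tilde T}\rho(x_t)(Z_t-\theta),\qquad\xi_1=\rho(\hat x)\Big(\max_{t>\tilde T}Z_t-\theta\Big).$$
By independence, $\mathbb E\xi_1\le0$.

Fix $b\in(0,1)$ with $(1-b)^2>\tau$. Outside an event of polynomially small probability,
$$\max_{t\le\tilde T}Z_t\le(1-b)\theta\qquad\text{and}\qquad\max_{t>\tilde T}Z_t\ge(1-b\underline\rho/\overline\rho)\theta.$$
These inequalities imply $\xi_0\le\xi_1$. Both variables have second moments $\mathcal O(L)$, so the Cauchy–Schwarz inequality gives $\mathbb E(\xi_0-\xi_1)_+=\mathcal O(T^{-c'})$. Thus $\mathbb E\max_ty_t\le g(\theta)+\mathcal O(T^{-c'})$. □

### B.2 Proof of Theorem 2.2

Start from the instance $f\equiv0$, $\rho\equiv1$, with law $\mathbb P_0$. Let $b_1,\dots,b_N$, with $N\ge2$, be nonnegative functions with disjoint supports and maximum $\varepsilon$. Instance $j$ adds $b_j$ to $f$; alternatively, every instance $j$ adds $b_j$ to $\rho$. Assume that $\varepsilon\le1/L$ and $\varepsilon^2T/N\le1/32$. We show that some instance has $\Delta(T)\ge c\varepsilon$.

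Let $n_j$ count the queries in the support of $b_j$, and choose $j$ with $\mathbb E_0n_j\le T/N$. Each such query contributes at most $\varepsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$, and other queries contribute nothing. Pinsker's inequality gives
$$\mathbb E_jn_j\le T/N+T/8\le5T/8.$$

Define $z$ by $S(z)=1/(8T)$, and put $z'=(1+\varepsilon)z$. Since $\varepsilon z^2\le C$, we have $S(z')\ge c/T$. Let $E_t$ be the event that $x_t$ lies outside the support of $b_j$, that $Z_t>z'$, and that $Z_i\le z$ for all $i\ne t$. These events are disjoint, and
$$\sum_t\mathbb P_j(E_t)\ge\frac78S(z')\sum_t\Big(\mathbb P_j(x_t\notin\operatorname{supp}b_j)-\frac18\Big)\ge c.$$

Let $y_t^*$ be the reward that the maximizer of $b_j$ would give with the same noise. On $E_t$, we have $\max_iy_i=Z_t$ and $y_t^*\ge Z_t+\varepsilon$. Moreover, $\max_iy_i^*\ge\max_iy_i$ unless all noises are negative, and that event lowers the expected difference by at most $\varepsilon2^{-T}$. Hence $\Delta(T)\ge c\varepsilon$.

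For part 2, use multiples of the indicators of the arms, with $\varepsilon=c\sqrt{N/T}$.

For part 1, perturb the function whose kernel has smoothness $\nu$. Its RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. A smooth bump of width $h$ and height $\varepsilon$ therefore has norm at most $C\varepsilon h^{-\nu}$. Take $h=T^{-1/(2\nu+d)}$, $N=\lfloor1/h\rfloor^d$, and $\varepsilon=ch^\nu$ with small $c$. All instances then belong to the class, and the conditions above hold. □

## C PROOFS OF SECTION 3

*Proof of Theorem 3.1.* The values of the fixed inputs 1 and 2 do not depend on $\vartheta$. Input 2 has value at least $5(1-e^{-0.04})>0.19$, while input 3 has value at most $18\kappa T=0.18$. This proves the first claim.

*The optimal policy.* Define $V_n$ and the gains $G$ as in (1), using the rewards $f(x,w)$. With probability at least $0.95$, all draws are $w=0$. Hence, for $n\le T$ and $0\le u\le u'$,
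$$0.95(u'-u)\le V_n(u')-V_n(u)\le u'-u.$$
These bounds give the following comparisons.

- At record $0$, input 1 gains at least $19\kappa$, and input 3 gains at most $18\kappa$.
- At record $4$, input 3 gains at least $5.4\kappa$, and the others gain at most $4.1\kappa$.
- At record $5+\varepsilon/200$, input 3 gains at least $2.5\kappa$, and the others gain at most $2\kappa$.
- At record $6-\vartheta$, only input 1 can improve, so $V_n(6-\vartheta)=6-\vartheta(1-2\kappa)^n$.

An optimal policy from record $0$ thus starts with input 1 or 2, whose rewards are nonnegative. So $\mathrm{OPT}_n=V_n(0)$ for $1\le n\le T$, and the right side of (2) is a lower bound on $R(T)$.

For $u\in\{4,5+\varepsilon/200\}$, solving the recursion with input 3 gives
$$V_n(u)=6-(6-u)(1-3\kappa)^n-\vartheta e_n,$$
where
$$e_n=3\kappa\sum_{i<n}(1-3\kappa)^{n-1-i}(1-2\kappa)^i\ge3\kappa n(1-3\kappa)^n.$$
At record $0$, the gain of input 1 minus that of input 2 is therefore
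$$2\kappa\big\{V_n(4)+6-2V_n(5+\varepsilon/200)\big\}=2\kappa\big\{\vartheta e_n-(\varepsilon/100)(1-3\kappa)^n\big\}.$$
For $T/2\le n\le T$, this is at most $-c\varepsilon/T$ when $\vartheta=0$, and at least $c\varepsilon/T$ when $\vartheta=\varepsilon$.

*Lower bound.* Let $T'=\lfloor T/2\rfloor$, and condition on $w_1=\dots=w_{T'}=0$, an event of probability at least $0.95$. Let $\mathbb P_\vartheta$ be the conditional law of these steps, and let $n_x$ count their queries at $x$. Writing $R_\vartheta$ for the regret under $\vartheta$, (2) gives
$$R_0\ge\frac cT\,\mathbb E_0[n_3+\varepsilon n_1],\qquad R_\varepsilon\ge\frac cT\,\mathbb E_\varepsilon[n_3+\varepsilon n_2].$$

If $\mathbb E_0n_3\ge\varepsilon^{-2}$, then $R_0\ge cT^{-1/3}$. Otherwise, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)=\varepsilon^2\mathbb E_0n_3/2\le1/2$, and Pinsker's inequality gives
$$\mathbb P_0(n_2\le T'/2)+\mathbb P_\varepsilon(n_2>T'/2)\ge1/2.$$
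Since $n_1+n_2+n_3=T'$, it follows that $R_0+R_\varepsilon\ge c\varepsilon=cT^{-1/3}$.

*Upper bound.* Query input 3 for $n_0=\lceil T^{2/3}\rceil$ steps. This gives an estimate $\hat\vartheta\in[0,1/10]$ with $\mathbb E|\hat\vartheta-\vartheta|\le n_0^{-1/2}$. Then run the optimal policy for $\hat\vartheta$ and budget $T-n_0$, viewed as a map from past draws $w_t$ to inputs.

The payoff of every such map is 1-Lipschitz in $\vartheta$. Each gain is at most $30\kappa$, so $\mathrm{OPT}_T-\mathrm{OPT}_{T-n_0}\le30\kappa n_0$. Hence
$$R(T)\le2n_0^{-1/2}+30\kappa n_0=\mathcal O(T^{-1/3}).\qquad□$$
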